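# Lookahead Learns Features that SGD and Weight Averaging Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lookahead optimizer takes $k$ steps of an inner optimizer and then moves part of the way back. We show that this interpolation changes what stochastic gradient descent (SGD) can learn from a given amount of data. We train one neuron on Gaussian single-index data in dimension $d$, with the squared loss and a fresh sample at every step. For every polynomial link of information exponent $p\ge3$, Lookahead around plain SGD recovers the hidden direction from $O(d\log d)$ samples, using a norm penalty and an activation arbitrarily close to the link. SGD itself needs $d^{p-1-o(1)}$ samples under every learning rate schedule, batch size, activation and norm penalty. For even links, averaging the iterates of single-sample SGD after training still needs $d^{2-o(1)}$ samples. We also obtain separations of unbounded polynomial order without any regularizer and, with a designed penalty, at the default values $k=5$ and $\alpha=1/2$.

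## 1 Introduction

Weight averaging is a common addition to SGD in neural network training. Polyak averaging [19] and stochastic weight averaging [20] combine the iterates of a finished run. Lookahead, introduced by Zhang, Lucas, Hinton and Ba [1], instead feeds an average back into the optimizer. Its authors observed faster training and explained it by the ability to use a large inner learning rate with low variance. Their analysis concerns quadratic losses, and it leaves two questions open. Can Lookahead do something that no retuning of SGD can do? Does it matter that the averaging happens during training?

In this work, we answer both questions affirmatively in the Gaussian single-index model, a standard setting for feature learning. There, online SGD needs about $d^{p-1}$ samples, where $p$ is the information exponent of the target [2]. Earlier ways around this barrier transform the labels, change the loss, or evaluate more than one gradient per sample. Lookahead needs none of these. Its slow weights are a fixed linear combination of the initialization and of unbiased stochastic gradients, one per sample.

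For a polynomial link with $p\ge 3$, we prove the following bounds on the number of samples.

| Method | Link not even | Link even | Theorem |
|---|---|---|---|
| Lookahead, polynomial penalty, small $\alpha$ | $O(d)$ | $O(d\log d)$ | 1 |
| Lookahead, no regularizer, small $\alpha$ | $O(d^2)$ | $O(d^2\log d)$ | 2 |
| Lookahead, designed penalty, any $\alpha\in(0,1)$ | $O(d)$ | $O(d\log d)$ | 3 |
| SGD, any schedule | $\ge d^{p-1-o(1)}$ | $\ge d^{p-1-o(1)}$ | 4 |
| SGD followed by averaging | no claim | $\ge d^{2-o(1)}$ | 5 |

The first row recovers the direction to any fixed accuracy. The other rows concern constant correlation with it.

## 2 Method

In this section, we define the learning problem and describe how the interpolation acts on it.

**Model definition.** Let $x\sim\mathcal N(0,I_d)$, let $w$ be an unknown unit vector, and put $t=\langle w,x\rangle$. The label $y$ depends on $x$ only through $t$. The law of $(t,y)$ does not depend on $d$, and $y$ has all moments. The *link* is $f(t)=\mathbb E[y\mid t]$, with Hermite coefficients $f_n=\mathbb E[y\,\mathrm{He}_n(t)]$. The information exponent [2] and the generative exponent [3] are
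$$p=\min\{n\ge1: f_n\ne0\},\qquad q=\min\{n\ge1:\mathbb E[\mathrm{He}_n(t)\mid y]\not\equiv0\}.$$
Let $\zeta(y)=\mathbb E[\mathrm{He}_q(t)\mid y]$, let $\ell$ be the least integer with $\mathbb E[y^\ell\zeta(y)]\ne0$, and put $J=\lfloor\ell/2\rfloor$.

We assume throughout that $3\le p<\infty$, $q<p$ and $\ell<\infty$. Then $\ell\ge2$. If $y$ is a polynomial in $t$ plus independent noise, then $\ell$ is finite, with $q=2$ for even links and $q=1$ otherwise [4, 5]. (By the binomial theorem, the noise does not change $\ell$.)

**The algorithm.** Call a function *tame* if it is smooth and it and each of its derivatives have polynomial growth. For a tame activation $\sigma$ and a tame penalty $\Omega$, the sample loss is
$$\tfrac12(\sigma(\langle\theta,x\rangle)-y)^2+\tfrac\Lambda2\,\Omega(|\theta|^2).$$
Put $r(z,y)=(\sigma(z)-y)\sigma'(z)$. One round of Lookahead [1] updates the slow weights $\phi$ using $k$ fresh samples:
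$$\theta_0=\phi,\qquad \theta_{j+1}=\big(1-\gamma\Lambda\Omega'(|\theta_j|^2)\big)\theta_j-\gamma\, r(\langle\theta_j,x_j\rangle,y_j)\,x_j,\qquad \phi^+=\phi+\alpha(\theta_k-\phi).$$
We measure progress by the overlap $m(\theta)=\langle\theta,w\rangle/|\theta|$.

**Why the step back helps.** This paragraph is informal. Take $k=2$, $|\phi|=1$, $\gamma=\delta/\sqrt d$, $\gamma\Lambda=1$ and $\Omega(s)=(s-1)^2/4$. The first step raises the squared norm to about $1+\delta^2r_0^2$, so
$$\theta_2\approx(1-\tfrac12\delta^2r_0^2)(\phi-\gamma r_0x_0)-\gamma r_1x_1 .$$
Rescaling $\theta_1$ does not turn it, so SGD gains nothing from the first factor. Interpolation, however, is sensitive to length. The slow update contains $\frac12\alpha\gamma\delta^2r_0^3x_0$, which is cubic in the label. The resulting drift is linear in $\alpha$, while the loss of overlap caused by noise is quadratic in $\alpha$.

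In general the drift is governed by
$$A(s)=\mathbb E\big[r(\sqrt sZ,y)^{2J+1}\,\mathrm{He}_{q-1}(Z)\,\zeta(y)\big],$$
where $Z\sim\mathcal N(0,1)$ is independent of $y$. We also write $R(s)=\frac12\mathbb E(\sigma(\sqrt sZ)-y)^2$ for the unpenalized loss at overlap zero and squared norm $s$.

## 3 Convergence Analysis

All constants are independent of $d$, and $d$ is large. Proofs are in the appendices.

### 3.1 Sample complexity of Lookahead

Let $n_1=d$, $n_2=d\log d$, and $n_q=d^{q-1}$ for $q\ge3$. For a tame link $f$, call $\sigma$ *admissible* if
$$A(1)\neq0\qquad\text{and}\qquad \|\sigma'-f'\|\le \frac{f_p^2}{2(p-1)!\,\|f'\|},$$
where the norms are in $L^2(\mathcal N(0,1))$. The link itself is admissible if its value of $A(1)$ is nonzero. Admissible activations always exist arbitrarily close to $f$ (Lemma 7).

**Theorem 1 (Lookahead recovers the feature).** *Let $f$ be tame, let $\sigma$ be admissible, and fix an odd $k\ge3$. There is a polynomial $\Omega\ge0$, vanishing only at $1$, with the following property. For each $\varepsilon\in(0,1)$ there are constants $\delta,\delta',c,K>0$, with $K=\varepsilon$ if $q\le2$. Run Lookahead with*
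$$\gamma=\delta/\sqrt d,\qquad\Lambda=\sqrt d/\delta,\qquad\alpha=c\,d^{-\max(1,q-1)/2},$$
*and lower $\gamma$ to $\delta'/\sqrt d$ at one predetermined round. From any unit vector with overlap at least $K/\sqrt d$, it returns $\phi$ with $|\phi-w|\le\varepsilon$ after $O(n_q)$ samples, with probability at least $1-\varepsilon$.*

**Remarks.** For polynomial links the bound is optimal up to the factor $\log d$, since $d/2$ inputs reveal nothing about the direction of $w$ orthogonal to their span.

If $\ell\le3$, the penalty is $(s-1)^2/4$ when $A(1)>0$ and $(s-1)^2$ when $A(1)<0$. Only the latter case needs $k$ odd; in all other cases any $k\ge2$ works.

A uniform initialization meets the overlap condition with constant probability, which is $1/2-O(\varepsilon)$ for $q\le2$.

The curvature of the squared loss can replace the penalty, at the cost of a factor $d$.

**Theorem 2 (No regularizer).** *Let $\Omega=0$ and fix $k\ge2$. Suppose that some $s_*>0$ satisfies*
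$$R'(s_*)=0<R''(s_*),\qquad R^{(J+1)}(s_*)A(s_*)>0,\qquad f_p\,\mathbb E\sigma^{(p)}(\sqrt{s_*}Z)>0 .$$
*For each $\varepsilon\in(0,1)$ there are $\gamma\asymp d^{-1/2}$, $\alpha\asymp d^{-\max(2,q)/2}$ and $K$, with $K=\varepsilon$ if $q\le2$, such that the following holds. From squared norm $s_*$ and overlap at least $K/\sqrt d$, Lookahead reaches a positive constant overlap within $O(d\,n_q)$ samples, with probability at least $1-\varepsilon$. Every target has an activation satisfying these conditions.*

Both theorems use a small slow step. A suitably designed penalty removes this restriction.

**Theorem 3 (Default hyperparameters).** *Let $q\le2$ and $\sigma(z)=\log(1+e^z)$. Fix any $k\ge2$ and $\alpha,\varepsilon\in(0,1)$. There are a learning rate $\gamma\asymp1/d$, an initial norm, and a smooth norm penalty depending on $d$ and the target but not on $w$, such that the following holds. From overlap at least $\varepsilon/\sqrt d$, Lookahead reaches a positive constant overlap within $O(n_q)$ samples, with probability at least $1-\varepsilon$.*

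At $k=1$ or $\alpha=1$, Lookahead is SGD. The next result shows that no penalty then helps.

### 3.2 Lower bounds for SGD and weight averaging

Consider nonzero iterates of the form
$$\theta_{i+1}=a_i\theta_i+\sum_{j}(b_{ij}+c_{ij}y_{ij})\,x_{ij},\tag{1}$$
where the sum is over a fresh nonempty batch and $\theta_0$ is uniform on a sphere centered at the origin. The batch size may be any function of the past. The coefficients may be any functions of the past and of the projections $\langle\theta_i,x_{ij}\rangle$.

This covers the squared, correlation and logistic losses with any activation. It allows norm penalties, projection onto a sphere, and learning rates of any size chosen from the past.

**Theorem 4 (No schedule helps SGD).** *For every $\varepsilon>0$, with probability tending to one, every iterate of (1) computed from at most $d^{p-1-\varepsilon}$ samples has $|m|\le d^{-1/2+\varepsilon}$.*

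For batch size one, define the *training log* as the sequence $(y_i,|x_i|,\langle\theta_i,x_i\rangle)$. It determines all observed losses, gradient norms and weight norms.

**Theorem 5 (Averaging after training is slower).** *Suppose that $(t,y)$ and $(-t,y)$ have the same law. Run (1) with batch size one for $T\le d^{2-\varepsilon}$ steps, with coefficients that depend on the past only through the training log. Let $\omega_0,\dots,\omega_T$ be any real functions of the complete log. Then $m(\sum_i\omega_i\theta_i)\to0$ in probability, with the convention $m(0)=0$.*

**Remarks.** Theorem 5 includes Polyak, tail and exponential averages, as well as extrapolation with negative weights. At overlap $o(1)$, every predictor based on $\langle\theta,x\rangle$ has mean squared error at least $\operatorname{Var}(y)-o(1)$. Neither lower bound is claimed for momentum, or for updates that are nonlinear in the label, such as clipping or Adam.

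## 4 Related work

Analyses of Lookahead for minimization establish convergence to stationary points [6] and generalization bounds based on stability [7, 8]. Agarwala [9] shows that a slow step larger than one can improve the asymptotic rate of SGD in linear regression. To our knowledge, no earlier work shows that Lookahead improves the order of the sample complexity of optimally tuned SGD.

Two ideas behind our mechanism have precedents. Nichol et al. [10] and Pushkin and Barba [11] expand the inner loop to expose terms beyond the gradient. Gu et al. [12] show that Local SGD strengthens a noise-induced drift relative to diffusion near a manifold of minimizers.

Near-linear sample complexity for polynomial links is known through label transformations [13, 3], and changing the loss can have a similar effect [14]. The closest results take two gradient steps on the same data [15, 4, 5]. Arnaboldi et al. [4] mention Lookahead as an instance of such repetition, and the algorithm of Lee et al. [5] combines repetition with an interpolation step. Tsiolis et al. [16] apply one sample to two layers in turn. In contrast, we use each sample in exactly one gradient. The idea that powers of the label lower the exponent comes from these works, and the escape argument follows the pattern of [2]. For $q\ge3$, specialized methods attain the better exponent $q/2$ [3, 17].

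Lower bounds of order $d^{p-1}$ were proved for spherical SGD with small steps in [2], and for standard SGD by Barzilai and Shamir [18]. The latter covers general architectures, with a restricted constant learning rate and conditions on the gradients. Theorem 4 treats one neuron without those restrictions. Wei, Damian and Lee [21] improve on the SGD rate by averaging Langevin iterates. Their method injects noise and revisits a fixed data set, so it lies outside Theorem 5.

## 5 Examples

We take $y=f(t)$ and $\sigma=f$. The calculations are in Appendix D.

**Odd Hermite links.** For $f=\mathrm{He}_p$ with odd $p\ge3$, we have $q=1$, $\ell=3$ and $A(1)<0$. Lookahead with $k=5$ and the penalty $(s-1)^2$ recovers $w$ from $O(d)$ samples. SGD needs $d^{p-1-o(1)}$.

**The fourth Hermite link.** For $f=\mathrm{He}_4$, we have $q=\ell=2$ and $A(1)>0$. SGD needs $d^{3-o(1)}$ samples and averaged SGD needs at least $d^{2-o(1)}$. Lookahead with the penalty $(s-1)^2/4$ needs $O(d\log d)$. Theorem 2 also applies. With no regularizer and constant hyperparameters, Lookahead reaches any fixed positive loss in $O(d^2\log d)$ samples.

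## 6 Conclusion

We showed that Lookahead can learn a feature from nearly linearly many samples when its inner optimizer needs an arbitrarily large power of the dimension. No learning rate schedule reproduces this gain, and for even targets neither does averaging after training. The results concern one neuron with Gaussian inputs, and the penalty or activation depends on the target. Whether the same mechanism operates in large networks remains open.

## A Dynamics of one round

**Notation.** Write $\gamma=\delta/\sqrt d$ with $\delta\le1$, and $\eta=\gamma\Lambda$. We treat two cases together. In the *penalized* case, $\eta=1$. In the *unpenalized* case, $\Omega=0$, and we set $\Lambda=1$ so that $\eta=\gamma$.

Tameness of a family of functions is meant uniformly in $d,\delta,\eta$. We write $X=O_*(b)$ if $\|X\|_{L^n}\le C_nb$ for every $n$. For a weight vector $\theta$, put
$$s=|\theta|^2,\quad u=\langle\theta,w\rangle,\quad\mu=|u|+d^{-1/2},\quad a(s)=1-\eta\Omega'(s),\quad g(s)=a(s)^2s .$$
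Primes on vectors denote projection onto $w^\perp$. In pointwise estimates, constants may grow polynomially with $|\theta|$.

The population loss is $R(s)+\frac\Lambda2\Omega(s)-V(\theta)$, where $V(\theta)=\mathbb E[(y-\mathbb Ey)\sigma(\langle\theta,x\rangle)]$. The moment $\mathbb E[(y-\mathbb Ey)t^n]$ vanishes for $n<p$ and equals $f_p$ for $n=p$. Taylor expansion in $u$ therefore gives
$$\nabla V(\theta)=\frac{f_p\,\mathbb E\sigma^{(p)}(\sqrt sZ)}{(p-1)!}\,u^{p-1}w+O(|u|^p).\tag{2}$$

We compare with the *null model*, in which $y$ is independent of $x$. Let $\mathbb E_0$ denote its expectation. Let $P$ and $P_0$ be the Markov operators of one inner step in the true and null models. For a scalar function $\kappa$, write $[\kappa]$ for the vector field $\kappa(|\theta|^2)\theta$. With $H=\Omega'+2R'/\Lambda$,
$$P_0[1]=[1-\eta H],\qquad (P-P_0)[1]=\gamma\nabla V.\tag{3}$$

**Lemma 1.** *We have $P_0^n[1]=[1-\eta\kappa_n]$, where $(\kappa_n-\bar\kappa_n)/\delta$ is tame. Here $\bar\kappa_n=1-\prod_{l<n}a\circ g^{\circ l}$ in the penalized case, and $\bar\kappa_n=2nR'$ in the unpenalized case.*

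*Proof.* The null step commutes with rotations, so $P_0[\kappa]=[\mathcal T\kappa]$, where
$$\rho\,(\mathcal T\kappa)(\rho^2)=\mathbb E\Big[(a\rho-\gamma rZ)\,\kappa\big((a\rho-\gamma rZ)^2+\gamma^2r^2\chi^2_{d-1}\big)\Big],$$
with $a=a(\rho^2)$ and $r=r(\rho Z,y)$. For tame $\kappa$, the right side is an odd tame function $F(\rho)$. Repeated use of $F(\rho)/\rho=\int_0^1F'(\tau\rho)\,d\tau$ shows that $F(\rho)/\rho$ is a tame function of $\rho^2$.

Differentiating in $\delta$, with $\eta$ held fixed, shows in the same way that $(\mathcal T\kappa-a\cdot\kappa\circ g)/\delta$ is tame. By (3), $\kappa_0=0$ and $\kappa_{n+1}=H+\mathcal T\kappa_n$. Induction gives the claim. ∎

**Lemma 2.** *For tame $\kappa$,*
$$(P-P_0)[\kappa](\theta)=-\gamma\, b(\theta)\,w+O(\mu^q)\,\theta+O(\gamma\mu^q),$$
*where, with the tame function $\tilde A(s)=s^{-(q-1)/2}A(s)$,*
$$b(\theta)=\delta^{2J}u^{q-1}\Big(\frac{\kappa^{(J)}(g(s))\,\tilde A(s)}{J!\,(q-1)!}+O(\delta^2)\Big)+O\big(\mu^q+\mathbf 1_{q\ge3}\,d^{-1}\mu^{q-3}\big).$$

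*Proof.* The pair $(x',y)$ has the same law in both models. Given this pair, the moments of $t$ agree below order $q$, and differ by $\zeta(y)$ at order $q$. Let $F(t)=F(t;x',y)$ be smooth. Taylor's theorem at $t=0$ shows that $(\mathbb E-\mathbb E_0)F$ is controlled by the size of $F^{(q)}$. It also gives
$$(\mathbb E-\mathbb E_0)F=\mathbb E[\zeta(y)F^{(q)}(0)]/q!+\text{a remainder controlled by }F^{(q+1)}.\tag{4}$$

Put $z=ut+\langle\theta',x'\rangle$ and $N=\gamma^2(t^2+|x'|^2)$. The next iterate is $a\theta-\gamma rx$, with squared norm $s^+=g(s)-2a\gamma rz+Nr^2$. Both $\kappa(s^+)$ and $\Gamma=r\kappa(s^+)$ are tame in $(z,N,y,s)$. Their $n$th derivatives in $t$ are thus at most $\mu^n$ times a polynomial in variables with bounded moments.

It follows that $a\theta\,\kappa(s^+)$ contributes $O(\mu^q)\theta$. The term $-\gamma\Gamma x'$ contributes $O(\gamma\mu^q)$ along each unit vector, and hence in norm. Applying (4) to $F=t\Gamma$ gives
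$$b=\frac{\mathbb E[\zeta\,\partial_t^{q-1}\Gamma|_{t=0}]}{(q-1)!}+O(\mu^q),\qquad \partial_t^{q-1}\Gamma|_{t=0}=u^{q-1}\partial_z^{q-1}\Gamma+O_*(\mathbf 1_{q\ge3}\,d^{-1}\mu^{q-3}).$$

In $\partial_z^{q-1}\Gamma$, replace $N$ by $\delta^2$, drop the term $2a\gamma rz$, and replace the variance $s-u^2$ of $z$ by $s$. Each change costs $O(\mu)$. This turns $\Gamma$ into
$$r\,\kappa(g(s)+\delta^2r^2)=\sum_{n\le J}\frac{\delta^{2n}\kappa^{(n)}(g(s))}{n!}\,r^{2n+1}+\delta^{2J+2}\cdot(\text{tame}),$$
with $z$ independent of $y$. Terms with $n<J$ have degree at most $2J-1<\ell$ in $y$, so they vanish against $\zeta$. Gaussian integration by parts gives $\mathbb E[\zeta\,\partial_z^{q-1}r^{2J+1}]=\tilde A(s)$, which also shows that $\tilde A$ is tame. ∎

For the rest of this appendix, assume that some $s_*>0$ satisfies:

- **(a)** $\Omega'(s_*)=0$ and $\bar\kappa_k(s_*)=0<\bar\kappa_k'(s_*)$.
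- **(b)** $S\,A(s_*)>0$, where $S=\sum_{n<k}\bar\kappa_n^{(J)}(s_*)$.
- **(c)** $f_p\,\mathbb E\sigma^{(p)}(\sqrt{s_*}Z)>0$.

Now let $s,m,\mu$ refer to the slow weights $\phi$, and let $\Delta=\theta_k-\phi$. Let $e\perp\phi$ be a unit vector with $w=m\phi/|\phi|+\sqrt{1-m^2}\,e$.

**Lemma 3.** *Let $\varepsilon_0$ be small, and suppose that $|s-s_*|\le\varepsilon_0$, $\delta\le\min(\varepsilon_0,K)$ and $\alpha\le\gamma$. After one round,*
$$s^+-s=O_*(\alpha\eta),\qquad \mathbb E[s^+-s]=-2\alpha\eta\big(s\bar\kappa_k(s)+O(\delta+\gamma\mu^p/\eta+\alpha/\eta)\big),\tag{5}$$
$$m^+-m=\alpha\sqrt{(1-m^2)/s}\;\langle\Delta,e\rangle+O_*(\alpha^2\mu)=O_*(\alpha\gamma).\tag{6}$$
*There are constants $\beta_1,\beta_2>0$ such that, for $m\ge K/(2\sqrt d)$ and $\epsilon=\varepsilon_0+\delta/K+m$,*
$$\mathbb E\langle\Delta,e\rangle=\eta\gamma\Big\{\delta^{2J}m^{q-1}(\beta_1+O(\epsilon))+O\big(\mu^q+\mathbf 1_{q\ge3}\,d^{-1}\mu^{q-3}\big)\Big\}+\gamma m^{p-1}(\beta_2+O(\epsilon)).\tag{7}$$

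*Proof.* Since $a(s_*)=1$, induction over the $k$ inner steps gives
$$s_j=s_*+O_*(\varepsilon_0),\quad u_j=u\,(1+O_*(\varepsilon_0))+O_*(\gamma),\quad\langle\theta_j,e\rangle=O_*(\gamma),\quad\langle\Delta,\phi\rangle=O_*(\eta).$$
In particular, $|\Delta|=O_*(1)$ and $\langle\Delta,w\rangle=O_*(\mu)$. A second-order expansion of $m(\phi+\alpha\Delta)$ proves (6). The event $\alpha|\Delta|>|\phi|/2$ has probability $O(\alpha^n)$ for every $n$, and is absorbed in the remainder.

Apply the identity $P^k-P_0^k=\sum_{j<k}P^j(P-P_0)P_0^{k-1-j}$ to the field $[1]$. By Lemma 1 and (3),
$$\mathbb E\Delta=-\eta\kappa_k(s)\phi+\sum_{j<k}\mathbb E\Big[\gamma\nabla V(\theta_j)-\eta\,(P-P_0)[\kappa_{k-1-j}](\theta_j)\Big].$$

In both models a step equals $a\theta+O_*(\delta)$, so $(P-P_0)[\kappa]=O(\delta)$. Taking the inner product with $\phi$ and using (2) gives (5).

In the inner product with $e$, the first term vanishes. Lemma 2, equation (2) and the bounds on the inner iterates give (7). The constant $\beta_1=SA(s_*)/(J!(q-1)!)$ is positive by (b), and $\beta_2$ is positive by (c). ∎

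## B Convergence of the slow weights

**Lemma 4.** *Let $X_i$ be adapted and let $\tau$ be a stopping time. Let $l_0\le l_1$, $0<v\le h$, $n\ge2$ and $X_0\ge l_0$. Before $\tau$, suppose that each increment has conditional $L^n$ norm at most $\varsigma$, and has conditional mean at least $v$ when $X_i\in[l_0-h,l_1]$. Then, outside an event of probability $C_n(1+Tv/h)(\varsigma^2/(vh))^{n/2}$,*
$$X_i\ge\min(l_0+vi/2,\;l_1)-h\qquad\text{for all }i\le T\wedge\tau .$$

*Proof.* We may assume $\varsigma\le h/4$, since otherwise the bound is trivial. Divide time into blocks of length $\lceil h/v\rceil$. By the inequalities of Burkholder and Doob, outside an event of the stated probability, the stopped martingale part of $X$ oscillates by at most $h/8$ in each block. It then changes by at most $h/4+vj/2$ over any $j$ steps.

Consider the first violation, at time $i$. If no earlier value exceeds $l_1$, then $X_i\ge l_0+vi/2-h/4$, a contradiction. Otherwise, start from the last value above $l_1$. The next step has conditional mean at least $-\varsigma$, and the later ones have conditional mean at least $v$. Hence $X_i\ge l_1-\varsigma-h/4-v/2\ge l_1-h$, again a contradiction. ∎

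**Lemma 5.** *Let $K,m_*>0$ be constants, with $m_*\le1$. Let $m_0\ge K/\sqrt d$ and $0<v\le K/(2\sqrt d)$. Before $\tau$, suppose that the increments of $m_i$ have conditional $L^2$ norm at most $\varsigma$, and have conditional mean at least $v\,m_i^{q-1}$ when $m_i\in[K/(2\sqrt d),m_*]$. Then there is a deterministic $T$ such that, outside an event of probability $O(\varsigma^2d^{q/2}/v)$, we have $m_i>0$ for $i\le T\wedge\tau$, and either $\tau<T$ or $m_T\ge m_*/3$. The product $vT$ is $O(1)$ for $q=1$, $O(\log d)$ for $q=2$, and $O(d^{(q-2)/2})$ for $q\ge3$.*

*Proof.* Suppose that $m\ge l$, where $K/\sqrt d\le l\le m_*/3$. Apply Lemma 4 with $n=2$, $l_0=l$, $l_1=5l/2$, $h=l/2$ and drift $v(l/2)^{q-1}$. After $O(l^{2-q}/v)$ steps we have $m\ge2l$, except with probability $O(\varsigma^2/(vl^q))$. Sum the times and the probabilities over $l=2^jK/\sqrt d$. ∎

**Lemma 6.** *Assume (a)–(c), and fix $\varepsilon\in(0,1)$. Take $\varepsilon_0$ and then $\delta$ sufficiently small. There are $m_*>0$ and $K$, with $K=\varepsilon$ if $q\le2$, such that the following holds for small $c$ and*
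$$\alpha=c\,\eta\gamma\min(1,d^{-(q-2)/2}).$$
*From $s=s_*$ and $m\ge K/\sqrt d$, Lookahead reaches a state with $|s-s_*|\le\varepsilon_0$ and $m\ge m_*/3$ within $O(n_q/\eta^2)$ rounds, with probability at least $1-\varepsilon/2$. In the penalized case this holds at a deterministic round. In the unpenalized case we may take $m_*=\varepsilon_0^{3/(2p)}$.*

*Proof.* Choose $\delta\ll\varepsilon_0\varepsilon$. If $q\ge3$, choose $K\gg\delta^{-J}$. For $m\ge K/(2\sqrt d)$ we have $\mu\le C(1+1/K)m$. The braces in (7) are therefore at least a positive constant times $m^{q-1}$, for $m$ up to some constant $m_1(\delta,K)$. The last term of (7) is positive for $m$ up to a constant $m_2$ that does not depend on $\delta$ or $\varepsilon_0$.

In the penalized case, take $m_*=\min(m_1,m_2)$. In the unpenalized case, the last term has order $\gamma$ on $[m_1,m_2]$, while the first is $O(\gamma^2)$. Any $m_*\le m_2$ then works, including the stated one.

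In both cases, for small $c$, equation (6) gives $m$ a drift of at least $v\,m^{q-1}$ on $[K/(2\sqrt d),m_*]$. Here $v=c'\alpha\eta\gamma$, with $c'>0$ independent of $c$.

Let $\tau$ be the first round with $|s-s_*|>\varepsilon_0$ or, in the unpenalized case, with $|m|\ge m_*/3$. Before $\tau$, equation (5) and condition (a) give $s$ an inward drift of order $\alpha\eta$ when $|s-s_*|\ge\varepsilon_0/2$. Apply Lemma 4 to $\pm(s-s_*)$, with $l_0=l_1=-\varepsilon_0/2$ and $h=\varepsilon_0/2$. Its ratio $\varsigma^2/(vh)$ is $O(d^{-1/2})$. Taking $n$ large shows that, with probability $1-o(1)$, the norm stays in its band up to and including $\tau$, over any polynomial horizon.

Finally apply Lemma 5 with $\varsigma=O(\alpha\gamma)$. Its failure probability is $O(c)$, and its time bound is $O(n_q/\eta^2)$. ∎

**Lemma 7.** *Let $\sigma_0$ be tame and nonconstant. There are smooth compactly supported $\psi$, of arbitrarily small supremum norm, such that the activation $\sigma_0+\psi$ gives $A$ either prescribed sign on a fixed neighborhood of $s=1$. Admissible activations exist arbitrarily close to any tame link.*

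*Proof.* The function $Q(v)=\mathbb E[(v-y)^{2J+1}\zeta(y)]$ is a nonzero polynomial of degree at most one. With $z=\sqrt sZ$,
$$A(s)=\mathbb E[\sigma'(z)^{2J+1}Q(\sigma(z))\,\mathrm{He}_{q-1}(Z)].$$
Choose a bump function $\chi\ge0$, supported in an interval where $Q(\sigma_0)\mathrm{He}_{q-1}$ has no zero. Put
$$\psi(z)=\pm\omega^{-1/2}\chi(z)\big(\sin\omega z+\tfrac12\sin2\omega z\big).$$
As $\omega\to\infty$, uniformly for $s$ near $1$,
$$\omega^{-J-1/2}A(s)\to\pm c_J\,\mathbb E[\chi(z)^{2J+1}Q(\sigma_0(z))\,\mathrm{He}_{q-1}(Z)].$$
Here $c_J$ is the mean of $(\cos v+\cos2v)^{2J+1}$ over a period. It is positive because all Fourier coefficients are nonnegative and the frequencies $1,1,-2$ sum to zero. This proves the first claim.

For the activation $f+\lambda\psi$, the number $A(1)$ is a polynomial in $\lambda$ that is nonzero at $\lambda=1$. It is therefore nonzero for all small $\lambda\ne0$. ∎

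### Proof of Theorem 1

*Choice of penalty.* Take $s_*=1$, and put $\lambda=g'(1)=1-2\Omega''(1)$. Since $s(1-\bar\kappa_n(s))^2=g^{\circ n}(s)$, we have $\bar\kappa_n(1)=0$ and $\bar\kappa_n'(1)=(1-\lambda^n)/2$. So (a) holds when $\lambda^k<1$. To obtain (b), we show that $S$ can be given either sign.

Let $J=1$. The penalty $(s-1)^2/4$ has $\lambda=0$ and $S=(k-1)/2>0$. The penalty $(s-1)^2$ has $\lambda=-3$. For odd $k\ge3$, it satisfies (a) and has $S=\frac12\big(k-\frac{1+3^k}4\big)<0$.

Let $J\ge2$. Take $\Omega(1)=0$ and
$$\Omega'(s)=\tfrac12(s-1)+\nu(s-1)^J+M(s-1)^{2J-1}.$$
For $M$ large in terms of $\nu$, the function $\Omega$ is positive away from $1$. Here $\lambda=0$, so $g(s)-1=O((s-1)^2)$. Changing $\nu$ or $M$ changes $g$ by $O((s-1)^J)$, and hence changes $g^{\circ n}$ by $O((s-1)^{J+2})$ for $n\ge2$. Only $\bar\kappa_1=\Omega'$ therefore changes its contribution to $S$. Thus $S=J!\,\nu+\text{const}$ takes both signs.

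*Positivity of the population gradient.* Gaussian integration by parts gives
$$\langle\nabla V(\phi),e\rangle=\sqrt{1-m^2}\;\mathbb E[f'(t)\sigma'(\langle\phi,x\rangle)].$$
The Hermite expansion of $f'$ starts at degree $p-1$. For $m\ge0$, Cauchy–Schwarz therefore gives
$$\mathbb E[f'(t)\sigma'(\langle\phi,x\rangle)]\ge m^{p-1}\Big(\frac{f_p^2}{(p-1)!}-\|f'\|\,\|\sigma'(\sqrt s\,\cdot)-f'\|\Big).\tag{8}$$
By admissibility, the bracket is positive for $s$ near $1$. Dividing by $m^{p-1}$ and letting $m\to0$ proves (c). By Lemma 6, the first phase ends after $O(n_q)$ rounds with $|s-1|\le\varepsilon_0$ and $m\ge m_*/3$.

*After the learning rate decay.* Put $\gamma'=\delta'/\sqrt d$ and $\eta'=\delta'/\delta$. While $|s-1|\le2\varepsilon_0$, the inner iterates satisfy $\theta_j=\phi+O_*(\eta')$ and $\langle\theta_j,e\rangle=O_*(\gamma')$. By (3),
$$\mathbb E\langle\Delta,\phi\rangle=-k\eta'\big(s\Omega'(s)+O(\eta'+d^{-1/2})\big),\qquad \mathbb E\langle\Delta,e\rangle=k\gamma'\big(\langle\nabla V(\phi),e\rangle+O(\eta')\big).$$
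Choose $\delta'$ small, and then the constant in $\alpha$ small. Since $\Omega''(1)>0$, Lemma 4 keeps $|s-1|\le2\varepsilon_0$.

By (6) and (8), $m$ has increments $O_*(\alpha\gamma')$ and a positive drift of order $\alpha\gamma'$ on $[m_*/6,\,1-\varepsilon_0]$. Lemma 4, with $h=\min(m_*/6,\varepsilon_0)$, gives $m\ge1-2\varepsilon_0$ after $O(1/(\alpha\gamma'))=O(n_q)$ further rounds. This phase fails with probability $o(1)$. For $\varepsilon_0\ll\varepsilon^2$, we obtain $|\phi-w|\le\varepsilon$. ∎

### Proof of Theorem 2

Here $\bar\kappa_n=2nR'$ and $S=k(k-1)R^{(J+1)}(s_*)$. The hypotheses are thus (a)–(c), and Lemma 6 applies.

For existence, let
$$G=M+\mathrm{He}_4+\mathrm{He}_{2J+2}+\mathrm{He}_p+\mathrm{He}_{2p},\qquad \sigma_0=\mathbb Ey+\operatorname{sign}(f_p)\sqrt G,$$
where $M$ is large enough that $G\ge1$. Then $2R(s)=\operatorname{Var}(y)+\mathbb EG(\sqrt sZ)$. The expectation $\mathbb E\,\mathrm{He}_n(\sqrt sZ)$ is $(n-1)!!\,(s-1)^{n/2}$ for even $n$, and zero for odd $n$. Hence $R'(1)=0$, $R''(1)>0$ and $R^{(J+1)}(1)>0$.

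As $M\to\infty$, we have $2\sqrt M\,\mathbb E[\sqrt G\,\mathrm{He}_p]\to\mathbb E[(G-M)\mathrm{He}_p]>0$. This gives (c) for large $M$.

The derivatives of $R$, and the quantity in (c), can be computed by differentiating the Gaussian density. They change little under uniformly small perturbations of $\sigma_0$. So a nondegenerate minimum $s_*$ near $1$ persists, with the same strict inequalities. Lemma 7 supplies such a perturbation with $A(s_*)>0$. ∎

### Proof of Theorem 3

*Construction.* With $r=r(Z,y)$, define
$$I(\chi)=\mathbb E[\chi(-rZ)\,r\,\mathrm{He}_{q-1}(Z)\,\zeta(y)].$$
For $\chi(v)=v^{\ell-1}$, this equals $-\mathbb E[y^\ell\zeta]\,\mathbb E[\sigma'(Z)^\ell Z^{\ell+q-2}]$. It is nonzero because $\sigma'$ is positive and increasing. Truncating and rescaling gives a smooth compactly supported $\chi$ with $|\chi|\le1$ and $I(\chi)<0$.

Let $\gamma=c/d$. A penalty $\Psi(|\theta|)$ with $\gamma\Psi'(\rho)=\rho-G(\rho)$ produces the inner step
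$$\theta_{j+1}=G(|\theta_j|)\hat\theta_j-\gamma r_jx_j,\qquad\hat\theta=\theta/|\theta|.$$
Choose distinct positive radii $\rho_0,\dots,\rho_{k-1}$ with $\rho_{k-2}=1$, and fixed disjoint neighborhoods of them. Set $G=\rho_{j+1}$ near $\rho_j$ for $j\le k-2$. Near $\rho_{k-1}$, set
$$G(\rho)=\rho_0+\varepsilon_0\,\chi\big((\rho-\rho_{k-1})/\gamma\big).$$
Extend $G$ smoothly and positively, so that it is the identity outside a compact subset of $(0,\infty)$. Start at norm $\rho_0$.

*Norms.* With $Z_j=\langle\hat\theta_j,x_j\rangle$ and $G_j=G(|\theta_j|)$,
$$|\theta_{j+1}|=G_j+\gamma v_j+O_*(\gamma^2),\qquad v_j=-r_jZ_j+\gamma|x_j|^2r_j^2/(2G_j).$$
Suppose that $\big||\phi|-\rho_0\big|\le2\varepsilon_0$. Except with probability $O(d^{-n})$ for every $n$, the inner norms visit the chosen neighborhoods in order, and $\phi^+$ satisfies the same bound as $\phi$. We may ignore the exceptions. The final inner norm is $\rho_*+O_*(\gamma)$, where $\rho_*=\rho_0+\varepsilon_0\chi(v_{k-2})$.

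*Overlap.* Put $\xi_j=\langle x_j,e\rangle$. Each inner step changes $\langle\hat\theta_j,e\rangle$ by $-\gamma r_j\xi_j/G_j+O_*(\gamma^2)$, and turns $\theta_j$ through an angle $O_*(\gamma\sqrt d)$. Hence
$$m^+-m=-\gamma\sqrt{1-m^2}\;W\sum_{j<k}\frac{r_j\xi_j}{G_j}+O_*(c\gamma\mu),\qquad W=\frac{\alpha\rho_*}{(1-\alpha)|\phi|+\alpha\rho_*}.$$
Assume $|m|\le1/4$. By (2), $\mathbb E[r_j\xi_j\mid\theta_j]=O_*(\gamma+\mu^{p-1})=O_*(\mu^q)$. We consider the terms of the sum in turn.

For $j=k-1$, the factor $W/G_j$ is known before sample $j$ is drawn. That term contributes $O(\gamma\mu^q)$ to the drift.

For $j<k-2$, the conditional mean of $W$ given $\theta_{k-2}$ is Lipschitz in the norm and overlap of $\theta_{k-2}$. It is therefore a constant plus $O_*(\gamma)$. These terms also contribute $O(\gamma\mu^q)$.

For $j=k-2$, the null mean of $Wr_jx_j$ is parallel to $\theta_j$, so its component along $e$ is $O_*(\gamma)$. The function $Wr_j$ is tame in $(Z_j,\gamma|x_j|^2,y_j)$. Since $\gamma\le\mu^2$, the derivative bounds in the proof of Lemma 2 still apply. Equation (4) gives
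$$\mathbb E[Wr_j\xi_j]=m^{q-1}\,\mathbb E_0[\zeta(y_j)\,\mathrm{He}_{q-1}(Z_j)\,Wr_j]+O(\mu^q).$$
Expand $W=W_0+\varepsilon_0W_1\chi(v_j)+O(\varepsilon_0^2)$. The coefficient $W_1$ is bounded below by a positive constant, because $0<\alpha<1$. The term $W_0$ vanishes against $\zeta$, since $\ell\ge2$. Thus
$$\mathbb E[m^+-m]=\frac{\gamma\varepsilon_0W_1}{\rho_{k-1}}\,m^{q-1}\big(|I(\chi)|+O(\varepsilon_0+c)\big)+O(\gamma\mu^q+c\gamma\mu).$$

Choose $\varepsilon_0$ small, and then $m_*$ and $c$ small. Apply Lemma 5 with $K=\varepsilon$, $v\asymp\gamma$ and $\varsigma=O(\gamma)$, stopping when $|m|\ge m_*/3$. The time is $O(n_q)$, and the failure probability is $O(c)$. ∎

## C Lower bounds

Call an event *negligible* if its probability is $O(d^{-n})$ for every $n$.

### Proof of Theorem 4

We may assume that $\varepsilon$ is small. Put
$$B=d^{\varepsilon/(13p)},\quad m_1=\frac{B^5}{\sqrt d},\quad h=\frac{B^3}{\sqrt d},\quad\lambda=\frac{\sqrt d}{B^4},\quad\beta=\Big(\frac{CB^6}{\sqrt d}\Big)^{2p-2},$$
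for a large constant $C$. Then $\beta d^{p-1-\varepsilon}\le1$.

Consider a step from $\theta$ with $|m|\le2m_1$ and batch size $n\le1/\beta$. Replacing $w$ by $-w$ if needed, assume $m\ge0$. Define $e$ from $\theta$ as before, and write $x_j=Z_j\hat\theta+\xi_je+x_j^\perp$. Condition on the past and on all $Z_j$. Outside a negligible event, $|Z_j|\le B$ for all $j$.

*Moments.* The conditional law $\mathcal N(mZ_j,1-m^2)$ of $t_j$ has a density relative to $\mathcal N(0,1)$ that tends to $1$ in $L^2$, uniformly. Each conditional moment of $y_j$ thus tends to the unconditional one. Since $y$ is nonconstant, every $L^i$ norm of $R_j=b_j+c_jy_j$ with $i\ge2$ is comparable to $\Gamma_j=(b_j^2+c_j^2)^{1/2}$. Moreover,
$$\big|\mathbb E[y_j\xi_j]\big|\le\sum_{i\ge p}\frac{|f_i|\,m^{i-1}|\mathrm{He}_{i-1}(Z_j)|}{(i-1)!}\le\sqrt\beta,$$
because $|f_i|=O(\sqrt{i!})$ and $|\mathrm{He}_i(Z_j)|\le(4B)^i\sqrt{i!}$.

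Put $\Gamma^2=\sum_j\Gamma_j^2$. If $\Gamma=0$, then $|m|$ does not change, so assume $\Gamma>0$. Write the next iterate as $\theta^+=(D+F)\hat\theta+Ne+v$, where
$$D=a|\theta|+\sum_jZ_j\mathbb ER_j,\quad F=\sum_jZ_j(R_j-\mathbb ER_j),\quad N=\sum_jR_j\xi_j,\quad v=\sum_jR_jx_j^\perp .$$
Then $|\mathbb EN|\le\Gamma\sqrt{n\beta}\le\Gamma$. By independence, $F=O_*(B\Gamma)$ and $N=O_*(\Gamma)$. Also, $|v|^2$ is $\sum_jR_j^2$ times an independent $\chi^2_{d-2}$ variable. By the Paley–Zygmund inequality, the event $\mathcal E=\{|v|\ge c_0\Gamma\sqrt d\}$ has probability at least $c_0$, for a constant $c_0>0$.

*A good event.* We claim that the complement of
$$\mathcal G=\big\{|F|\le B^2\Gamma,\ \ |N|\le B\Gamma,\ \ |N|\le B^2|v|/\sqrt d\big\}$$
is negligible. The first two bounds follow from the moments.

For the third, call the $\lceil B\rceil$ indices with the largest $\Gamma_j$ the *head*, taking all indices if there are fewer. By Cauchy–Schwarz, the head contributes at most $B(\sum_jR_j^2)^{1/2}$ to $|N|$, outside a negligible event. By the moment bound, the other indices contribute at most $B\Gamma_{\rm tail}$, where $\Gamma_{\rm tail}^2$ is the sum of their $\Gamma_j^2$.

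If $\Gamma_{\rm tail}>0$, let $\Gamma_0$ be the least $\Gamma_j$ in the head. The independent variables $\min(R_j^2,\Gamma_0^2)$ have total mean at least $c(B\Gamma_0^2+\Gamma_{\rm tail}^2)$. Chernoff's inequality gives $\sum_jR_j^2\ge c\,\Gamma_{\rm tail}^2/2$, except with probability $e^{-cB/8}$. This proves the claim.

*One step.* Put $\cos\vartheta=|D+F|/|\theta^+|$ and $\tau=\min(1,\Gamma\sqrt d/|D|)$. On $\mathcal G$,
$$|m^+|\le m\cos\vartheta+B^2/\sqrt d.\tag{9}$$
On $\mathcal E\cap\mathcal G$, we have $|D+F|\le2\Gamma\sqrt d/\tau$, and hence $1-\cos\vartheta\ge c\tau^2$.

Suppose $m\ge m_1$. We find a variable $U$ with $|m^+|-m\le U$ on $\mathcal G$. If $\tau=1$, then (9) allows $U=B^2/\sqrt d-h\mathbf 1_{\mathcal E}$.

If $\tau<1$, put $Y=N/(D+F)$. On $\mathcal G$, we have $|Y|\le m/2$ and $|Y-N/D|\le2B^3\tau^2/d$. Since $|m^+|=(m+\sqrt{1-m^2}\,Y)\cos\vartheta$, we may take
$$U=\sqrt{1-m^2}\,N/D+2B^3\tau^2/d-h\tau^2\mathbf 1_{\mathcal E}.$$

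In both cases $|U|\le2h\tau$ on $\mathcal G$, and $\mathbb E[U\mathbf 1_{\mathcal G}]\le2\tau\sqrt{n\beta/d}-ch\tau^2$. Since $\lambda h=1/B$,
$$\mathbb E[e^{\lambda U}\mathbf 1_{\mathcal G}]\le1+\lambda\big(2\tau\sqrt{n\beta/d}-\tfrac c2h\tau^2\big)\le1+\frac{2\lambda n\beta}{c\,dh}\le e^{n\beta}.$$
If instead $m<m_1$, then (9) gives $e^{\lambda|m^+|}\le e^{\lambda m_1+1}$ on $\mathcal G$.

*Conclusion.* Consider the process $\exp(\lambda|m_i|-\beta\cdot\#\{\text{samples used}\})$. Set it to zero after any of the negligible events. Stop it when $|m_i|>2m_1$, or when the next batch would exceed the budget. Initially $|m_0|\le m_1$, outside a negligible event.

The expectation of this process grows by at most $e^{\lambda m_1+1}$ per step, and there are at most $d^p$ steps. Since $\lambda m_1=B$, Markov's inequality shows that $|m_i|$ exceeds $2m_1$ with probability $O(d^pe^{-B})+o(1)$. ∎

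### Proof of Theorem 5

We may assume $\varepsilon<1$. Put $B=d^{\varepsilon/20}$. By Theorem 4, with probability tending to one, $|m_i|\le B/\sqrt d$ throughout the run.

For a sample $x$ drawn at $\theta$, put $Z=\langle\hat\theta,x\rangle$. Define its *record* to be $(y,|t|,|x'|,Z)$, and its *direction* to be the unit vector $\nu$ along $x-Z\hat\theta$. The records determine the training log. By induction,
$$\sum_i\omega_i\theta_i=\sum_{i=-1}^{T-1}l_i\nu_i,\qquad\nu_{-1}=\hat\theta_0,$$
where each $l_i$ is a function of the records.

*The records barely depend on $m$.* By symmetry, $\operatorname{sign}(t)$ is uniform given $(y,|t|,|x'|)$. We have $Z=mt+\sqrt{1-m^2}\,X$, where $X$ has conditional density
$$\psi(v)\propto(1-v^2/|x'|^2)_+^{(d-4)/2}.$$
Call a record *good* if $|t|,|Z|\le B$ and $|x'|^2\in[d/2,2d]$. Bad records are negligible.

For good records and $|v|\le2B$, we have $(\log\psi)'(v)=O(B)$ and $(\log\psi)''(v)=O(1)$. The density of $Z$ given $(y,t,|x'|)$ is therefore
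$$\psi(Z)\big(1-mt\,(\log\psi)'(Z)+O(m^2B^4)\big).$$
Averaging over the sign of $t$ removes the linear term. Hence the law of a record is within squared Hellinger distance $O(B^{12}/d^2)$ of its law at $m=0$.

The same formula shows that the conditional mean of $\operatorname{sign}(t)$, given a good record, is $O(|m|B^2)$. The component of $x$ along $e$ is $(t-mZ)/\sqrt{1-m^2}$, and its component orthogonal to $\theta$ and $w$ is isotropic. Given the past and a good record, it follows that
$$|\mathbb E\nu|=O(B^4/d),\qquad\mathbb E[\nu\nu^\top]\preceq O(B^2/d)\,I.\tag{10}$$

*A reference process.* Draw the records independently from their law at $m=0$. Draw each direction from its true conditional law if the record is good and $|m_i|\le B/\sqrt d$. Otherwise draw it uniformly from the unit vectors orthogonal to $\theta_i$.

Until $|m_i|$ first exceeds $B/\sqrt d$, the conditional Hellinger affinity between the two processes is at least $1-O(B^{12}/d^2)$ at each step. Since $TB^{12}/d^2\to0$, their total variation distance tends to zero. It suffices to treat the reference process.

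Condition on all its records. The $l_i$ are then fixed, and the directions still satisfy (10) given their past. If all $l_i$ vanish, there is nothing to prove. Otherwise normalize so that $\sum_il_i^2=1$.

The conditional means contribute a vector of norm $O(\sqrt T\,B^4/d)=o(1)$. What remains is a martingale $M=\sum_il_i\tilde\nu_i$, with $|\tilde\nu_i|=1+o(1)$. By (10), $\mathbb E\langle M,w\rangle^2=O(B^2/d)$. Writing $M_i$ for the partial sums,
$$|M|^2=1+o(1)+2\sum_il_i\langle M_{i-1},\tilde\nu_i\rangle .$$
The last sum is a martingale with second moment $O(B^2/d)$, because $\mathbb E|M_i|^2\le1$. Thus $|M|\to1$ and $\langle M,w\rangle\to0$ in probability. ∎

## D Details of the examples

**Odd Hermite links.** Let $f=\sigma=\mathrm{He}_p$ with odd $p\ge3$. Then $\mathbb E[yt]=\mathbb E[y^2t]=0$. The square $\mathrm{He}_n^2$ has a positive coefficient on every even Hermite polynomial of degree at most $2n$. Since $t\,\mathrm{He}_p=\mathrm{He}_{p+1}+p\,\mathrm{He}_{p-1}$ and $f'=p\,\mathrm{He}_{p-1}$, both $\mathbb E[y^3t]$ and $\mathbb E[f'(Z)^3]$ are positive. Thus $q=1$, $\ell=3$ and
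$$A(1)=-\mathbb E[y^3t]\,\mathbb E[f'(Z)^3]<0.$$

**The fourth Hermite link.** Here $\mathbb E[y^2\mathrm{He}_2(t)]=192$ and $\mathbb E[y^3\mathrm{He}_2(t)]=27648$, so $Q(v)=576(v-48)$. Gaussian moments give
$$A(s)=576\cdot64\cdot135\,s^{3/2}\,\big(1001s^5-1155s^4+252s^3+168s^2-117s+27\big),$$
$$R'(s)=6\,(35s^3-45s^2+21s-3).$$
The quintic equals $176$ at $s=1$, so Theorem 1 applies.

The cubic has positive derivative, and its root $s_*$ lies in $(0.25,0.26)$. Termwise bounds show that the quintic exceeds $6$ on this interval. Also $f_4\,\mathbb E\sigma^{(4)}=576>0$. So Theorem 2 applies.

It remains to continue from constant overlap to small loss. The population loss is $L=R(s)-24u^4$, which is coercive. A critical point with $u\ne0$ lies on the line through $w$ and satisfies $(s-1)(35s^2-10s+3)=0$. So $\pm w$ are the only critical points with $L<R(s_*)$, and $L$ vanishes there.

At the state reached in Lemma 6,
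$$L\le R(s_*)+O(\varepsilon_0^2)-c\,\varepsilon_0^{3/2}\le R(s_*)-2h_0,$$
where $h_0>0$ does not depend on $\delta$. On $\{L\le R(s_*)\}$, one round changes $L$ by $O_*(\alpha\gamma)$, with mean
$$-k\alpha\gamma\big(|\nabla L|^2+O(\delta)\big)+O(\alpha^2).$$
The gradient norm is bounded below on $\{\varepsilon/2\le L\le R(s_*)-h_0\}$, independently of $d$. Take $\delta$ small, and apply Lemma 4 to $-L$ with $h=\min(h_0,\varepsilon/2)$. With probability $1-o(1)$, we obtain $L\le\varepsilon$ after $O(1/(\alpha\gamma))=O(d^{3/2})$ further rounds.
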